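\documentclass[reqno,centertags]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Sine}{\mathrm{Sine}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{Diag}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
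\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title[Wigner--Dyson statistics for point scatterers]
{Wigner--Dyson statistics for three-dimensional tori with point scatterers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We perturb the Laplacian of a flat three-dimensional torus by infinitely many point scatterers at independent uniform positions, with negative scattering lengths tending to zero at least geometrically. This defines one random self-adjoint operator, with no large parameter other than the energy. We prove that its unfolded eigenvalues converge in law, at high energy, to the GOE bulk process if the lattice has an absolutely continuous law, and to the GUE bulk process for every lattice if there is a magnetic flux with an absolutely continuous law. In both cases the spacing distribution of the first $N$ eigenvalues converges in probability to the Gaudin--Mehta law, and the eigenfunctions obey the Porter--Thomas law in probability. With $r$ scatterers of arbitrary strengths, the statements on eigenvalues hold up to an error which vanishes as $r\to\infty$. The proof follows spectral measures along a sequence of rank-one perturbations.
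\end{abstract}

\keywords{Spectral measures, rank-one perturbations, point scatterers, quantum chaos, sine process, Porter--Thomas law}
\subjclass[2020]{60B20, 81Q50, 47A55, 35P20}
\maketitle

\section{Introduction}

Let $H$ be a Hermitian matrix with eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$, and let $x$ be a vector. The spectral measure of the pair $(H,x)$ is
\[
\sum_i w_i\,\delta_{\lambda_i},\qquad w_i=|\langle u_i,x\rangle|^2 .
\]
Adding a spike $\theta xx^*$ to $H$ acts on its Stieltjes transform by a M\"obius map. Noiry and Rouault \cite{NR} proved large deviations principles for this measure when $H$ belongs to a classical ensemble. At the macroscopic scale of their work, the spike changes the weights and leaves the density of eigenvalues unchanged. At the scale of the spacings it does more: it converts the randomness of the weights into randomness of the eigenvalues. We use this mechanism to obtain random matrix statistics for a differential operator.

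Bohigas, Giannoni and Schmit \cite{BGS} conjectured that the high eigenvalues of a fixed chaotic system have the local statistics of the GOE, or of the GUE when time reversal symmetry is broken. Berry \cite{Berry} conjectured that its eigenfunctions have Gaussian values, so that their intensities follow the Porter--Thomas law. To obtain a tractable model of these phenomena, \v Seba \cite{Seba} placed a point scatterer, which is a rank-one perturbation, in an integrable billiard. One scatterer is not enough: if the unperturbed levels are Poissonian, it produces intermediate statistics \cite{BGeS}. A transition to Wigner--Dyson statistics as scatterers are added has been observed numerically in related systems \cite{CS,Yur}.

Rigorous work on point scatterers on tori includes the equidistribution of eigenfunctions \cite{Yesha} and the mean displacement of the eigenvalues. Rudnick and Uebersch\"ar \cite{RU} showed that this displacement is negligible in dimension two and is of the order of the spacing in dimension three. For unperturbed flat tori, the pair correlation is known in several cases \cite{Sarnak,EMM,Marklof}, but this does not determine the spacing distribution. Bulk universality has recently been obtained for random regular graphs \cite{HHW,OAI} and for finite-volume Anderson models at weak disorder \cite{And}. These results concern sequences of matrices of growing size. We know of no earlier proof of Wigner--Dyson statistics in the high energy limit of a fixed Laplacian with local interactions on a compact manifold.

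In this paper we consider a flat three-dimensional torus with point scatterers at independent uniform positions. The $k$-th scatterer has scattering length $-1/(4\pi\alpha_k)$, where $\alpha_k>0$ grows at least geometrically; one may take $\alpha_k=2^k$. Either the lattice is random, or it is arbitrary and there is a random magnetic flux; in both cases the law is absolutely continuous. Theorem \ref{main} states that the levels near a high energy converge in law to the GOE process in the first case and to the GUE process in the second. It also gives the convergence in probability of the spacing distribution of the first $N$ levels of a single sample, and of the distribution of the intensities of the eigenfunctions. Theorem \ref{finite} treats a large finite number of scatterers of arbitrary strengths.

The restrictions should be kept in mind. We do not treat a prescribed set of positions, we obtain almost sure convergence of the spacings only along a subsequence, and we give no rate. The geodesic flow is integrable, so the theorem concerns wave chaos in the sense of \v Seba and is not a case of the conjecture of \cite{BGS} itself.

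There are two difficulties. At energy $E$ only $O(\log E)$ scatterers are effective, and their number may grow arbitrarily slowly. Moreover the spikes are vectors of plane waves $(\ee^{-\ii\xi\cdot p})_\xi$, which depend on three real parameters. Their joint law is governed by the linear relations between lattice points in a thin shell, and we control only the relations with four terms. We therefore prove a statement on matrices, Theorem \ref{matrix}, in which the spikes satisfy only a fourth moment condition. Its proof shows first that the earlier spikes make the weights of the next spectral measure Gaussian, and then that Gaussian weights erase the initial spectrum.

Several ideas are borrowed. The Markov chain on spectra driven by independent weights was studied by Najnudel and Vir\'ag \cite{NV}, who proved that it preserves the sine process. Our local law is a discrete version of the method of characteristics \cite{HL,SW}; for local laws under concentration of quadratic forms see \cite{FMPW,MM}. The coupling of two spectra and the Fourier analysis of their relative shift come from \cite{BEYY}, the continuous interpolation from \cite{LSY}, and the transport of the tangent vector along characteristics from \cite{Bou}, all for Dyson Brownian motion. Our tensor estimate plays the part of the eigenvector moment flow \cite{BY}. The use of four-term relations goes back to Zygmund \cite{Zyg}, and averaging over the flux to Kendall \cite{Ken}.

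The paper is organized as follows. Section \ref{s2} defines the models, and Section \ref{s3} collects the known facts that we use. Section \ref{s4} contains the main result and reduces it to Theorem \ref{matrix}, which is proved in Section \ref{s5}. Section \ref{s6} deals with finitely many scatterers. The appendix contains the construction of the operator and the lattice point estimates.

\section{Notations}\label{s2}

We write $\F=\R$ if $\beta=1$ and $\F=\C$ if $\beta=2$. A standard Gaussian vector $g\in\F^n$ satisfies $\E gg^*=I$. The upper half-plane is $\C_+$, the closed disc of center $z$ and radius $a$ is $D(z,a)$, and
\[
\cC(\eta)=\{\zeta:\ \Im\zeta\ge\eta,\ |\Re\zeta|\le\Im\zeta\}.
\]
The notation $a\lesssim b$ means $a\le Cb$, and $O_\PP$ denotes boundedness in probability. Distances between laws are bounded Lipschitz distances. Point configurations carry the vague topology.

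\medskip
\paragraph*{{\bf The torus.}}
Let $\Lambda\subset\R^3$ be a lattice of covolume one and let $\vartheta\in\R^3$ be the flux. The operator $-\Delta$ acts on functions with $\psi(p+b)=\ee^{\ii\vartheta\cdot b}\psi(p)$ for $b\in\Lambda$. Its eigenfunctions are $\ee^{\ii\xi\cdot p}$, where $\xi\in\Xi:=2\pi\Lambda^*+\vartheta$. With $\Im\sqrt z>0$, its Green function and the regular part of that function at $0$ are
\begin{equation}\label{green}
g_z(p)=\sum_{\xi\in\Xi}\frac{\ee^{\ii\xi\cdot p}}{|\xi|^2-z},\qquad
g_z^{\reg}=\frac{\ii\sqrt z}{4\pi}+\sum_{b\in\Lambda\setminus\{0\}}\ee^{-\ii\vartheta\cdot b}\,\frac{\ee^{\ii\sqrt z|b|}}{4\pi|b|}.
\end{equation}
We consider two models.
\begin{itemize}
\item[(O)] $\vartheta=0$, and the law of $\Lambda$ is absolutely continuous with respect to the Haar measure on lattices of covolume one. Here $\beta=1$.
\item[(U)] $\Lambda$ is any fixed lattice of covolume one, and the law of $\vartheta$ is absolutely continuous. Here $\beta=2$.
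\end{itemize}

\medskip
\paragraph*{{\bf The scatterers.}}
Given $(\Lambda,\vartheta)$, let $p_1,p_2,\dots$ be independent uniform points of a fundamental domain, and let $\alpha_1,\alpha_2,\dots$ be deterministic real numbers. The Laplacian with point scatterers at $p_1,\dots,p_N$ is the self-adjoint operator $\cH_N$ whose resolvent has the kernel
\begin{equation}\label{krein}
g_z(p-p')-\sum_{j,k\le N}g_z(p-p_j)\,(\cK_z^{-1})_{jk}\,g_z(p_k-p'),
\end{equation}
where $(\cK_z)_{kk}=g_z^{\reg}-\alpha_k$ and $(\cK_z)_{jk}=g_z(p_j-p_k)$ for $j\ne k$; see \cite{AGHH,CdV}. Except in Section \ref{s6} we assume
\begin{equation}\label{lac}
\alpha_1>0,\qquad \alpha_{k+1}\ge q\,\alpha_k\quad(k\ge1),\qquad\text{for some } q>1.
\end{equation}
By Lemma \ref{exist}, $\cH_N$ then converges almost surely, in the norm resolvent sense, to a self-adjoint operator $\cH$ with discrete spectrum $E_1\le E_2\le\cdots$. The unfolded levels, and the configuration seen from $\ell$, are
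\[
\ell_j=\frac{\max(E_j,0)^{3/2}}{6\pi^2},\qquad \cP_\ell=\sum_j\delta_{\ell_j-\ell}.
\]

\medskip
\paragraph*{{\bf The limits.}}
We denote by $\Sine_\beta$ the bulk process of the GOE ($\beta=1$) or of the GUE ($\beta=2$), with intensity one. It is simple and stationary. It is also ergodic, since the kernels that give its correlation functions vanish at infinity \cite{For}. Its spacing distribution $\nu_\beta$ is the Gaudin--Mehta law.

\section{Recap on spectral measures}\label{s3}

\subsection{Rank-one perturbations}
Let $G(\zeta)=(H-\zeta)^{-1}$ and $m=m_H=\tr G$; the trace is not normalized. The Stieltjes transform of the spectral measure of $(H,x)$ is $M=x^*Gx$. Put $v(\mu)=1/(1+\mu)$. The corresponding objects for $H+xx^*$ are
\begin{equation}\label{rankone}
G^+=G-v(M)\,Gxx^*G,\qquad m^+=m-v(M)M',\qquad M^+=1-v(M).
\end{equation}
Since $|M'|\le\Im M/\Im\zeta$, a spike of any real strength changes $m(\zeta)$ by at most $1/\Im\zeta$.

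\subsection{Herglotz functions}
By the Schwarz--Pick lemma, a holomorphic map $f:\C_+\to\C_+$ contracts the hyperbolic metric. In particular, if $f(\zeta')$ lies in a fixed compact subset of $\C_+$ and $\zeta$ is within hyperbolic distance $\log A+O(1)$ of $\zeta'$, then
\begin{equation}\label{SP}
|f(\zeta)|\lesssim A,\qquad \Im f(\zeta)\gtrsim1/A .
\end{equation}
To count eigenvalues we use the elementary inequality, for $\zeta=u+\ii\eta$ and $\lambda\in\R$,
\begin{equation}\label{count}
\Big|\mathbf 1_{\lambda\le u}+\frac1\pi\arg(\lambda-\zeta)+\frac\eta\pi\Re\frac1{\lambda-\zeta}\Big|\lesssim\eta\,\Im\frac1{\lambda-\zeta},
\end{equation}
where the argument is taken in $(-\pi,0)$.

\subsection{Three quoted results}\label{quoted}
(a) \emph{Freedman's inequality} \cite{Fre}. If a martingale starts at $0$, has increments bounded by $b$ and total conditional variance at most $b^2$, then it exceeds $ub$ in modulus with probability at most $C\ee^{-cu}$.

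(b) \emph{The Siegel--Rogers formulas} \cite{Rog}. If $\Lambda\subset\R^3$ is Haar distributed and $f\in L^1\cap L^2$, then $\E|\sum_{b\in\Lambda\setminus\{0\}}f(b)-\int f|^2\lesssim\int|f|^2$.

(c) \emph{The Laguerre ensemble.} Let $W=n^{-1}\sum_{k\le N}g_kg_k^*$, with independent standard Gaussian $g_k\in\F^n$ and $N/n\to\tau\in(0,1)$. Let $m_\tau(z)$ be the solution in $\C_+$ of $z=-1/m+\tau/(1+m)$, and let $(1-\sqrt\tau)^2<u<(1+\sqrt\tau)^2$. Then $n^{-1}\tr(W-z)^{-1}-m_\tau(z)\to0$ in probability, uniformly for $\Im z\ge n^{-3/4}$ and $|\Re z-u|\le C\Im z$ \cite{PY}. The eigenvalues of $n\pi^{-1}\Im m_\tau(u)\,(W-u)$ converge in law to $\Sine_\beta$ \cite{For,JV}.

\section{Local statistics for point scatterers}\label{s4}

\begin{theorem}\label{main}
Assume \eqref{lac}. In each of the models {\rm(O)} and {\rm(U)}, the following hold.
\begin{enumerate}
\item As $\ell\to\infty$, the configuration $\cP_\ell$ converges in law to $\Sine_\beta$.
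\item As $N\to\infty$, the measure $\frac1N\sum_{j\le N}\delta_{\ell_{j+1}-\ell_j}$ converges weakly in probability to $\nu_\beta$.
\item Fix $R>0$. For a normalized eigenfunction $\psi$ of $\cH$, real in model {\rm(O)}, consider the distance between the distribution of $|\psi|$ on the torus and the law of the modulus of a standard Gaussian variable in $\F$. Its supremum over the eigenfunctions with $|\ell_j-\ell|\le R$ tends to $0$ in probability as $\ell\to\infty$. An empty supremum is $0$.
\end{enumerate}
\end{theorem}

The proof uses two statements whose proofs are postponed. We call a random vector $x\in\F^n$ \emph{$K$-regular} if, regarded as a vector of $\R^{\beta n}$, it satisfies
\begin{equation}\label{regular}
\E\,xx^T=I/\beta,\qquad \Var(x^TBx)\le K\|B\|_\HS^2\quad\text{for every matrix }B .
\end{equation}
Standard Gaussian vectors are $2$-regular. Throughout the paper,
\[
m_*=-1+\ii\pi,\qquad v_*=v(m_*)=-\ii/\pi .
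\]

\begin{theorem}\label{matrix}
Fix $K$. Consider a sequence of data, each consisting of an integer $r$, a deterministic self-adjoint matrix $H_0$ over $\F$, and independent $K$-regular vectors $x_1,\dots,x_r,y$. Put $H_t=H_0+\sum_{k\le t}x_kx_k^*$ and $m_t=m_{H_t}$. Assume that $r\to\infty$ and that
\begin{itemize}
\item[(A1)] $m_0(r\zeta)\to m_*$ for every $\zeta\in\C_+$;
\item[(A2)] for some constant $C$, we have $|m_0|\le C$ and $|1+m_0|\ge1/C$ on $\cC(Cr)$.
\end{itemize}
Then:
\begin{enumerate}
\item the eigenvalues of $H_r$ converge in law to $\Sine_\beta$;
\item for every $R$, the distance between the conditional laws, given $H_r$, of $\mathbf 1_{[-R,R]}(H_r)y$ and $\mathbf 1_{[-R,R]}(H_r)g$ tends to $0$ in probability, where $g$ is an independent standard Gaussian vector.
\end{enumerate}
\end{theorem}

To state the second ingredient, let $\ell=E^{3/2}/(6\pi^2)$ and pass to microscopic units:
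\[
\kappa=\sqrt E,\qquad\rho=\frac{\kappa}{4\pi^2},\qquad\lambda_\xi=\rho(|\xi|^2-E),\qquad S(\zeta)=\rho^{-1}g^{\reg}_{E+\zeta/\rho}.
\]
Thus $S'(\zeta)=\sum_\xi(\lambda_\xi-\zeta)^{-2}$ and $\Im S(\zeta)=\sum_\xi\Im(\lambda_\xi-\zeta)^{-1}$. For $n\ge1$ let
\[
I_n=[-\ee n,n],\qquad x(p)=(\ee^{-\ii\xi\cdot p})_{\lambda_\xi\in I_n}.
\]
In model (O) we write $x(p)$ in the basis of sines and cosines, where it is real. In model (U) we multiply it by an independent uniform phase when checking \eqref{regular}; this does not change $x(p)x(p)^*$.

\begin{lemma}\label{arith}
Suppose that the law of $\Lambda$, respectively of $\vartheta$, has a bounded density with compact support. For $E$ large:
\begin{enumerate}
\item $\E|S(\zeta)-\ii\pi|^2\lesssim1/\Im\zeta$ whenever $\Im\zeta\ge1$ and $|\zeta|\le\kappa$;
\item if $n\le\kappa^{1/10}$, then outside a set of $(\Lambda,\vartheta)$ of probability $O(\kappa^{-1/5})$, the vector $x(p)$ with $p$ uniform is $K$-regular, for an absolute constant $K$.
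\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
By approximation in total variation we may assume the hypothesis of Lemma \ref{arith}. Let $N_E=\#\{k:\alpha_k\le\rho\}$. By \eqref{lac}, $N_E\to\infty$ and $N_E\lesssim\log E$. Put
\[
r=N_E-\lfloor\sqrt{N_E}\rfloor,\qquad r'=N_E+\lfloor\sqrt{N_E}\rfloor,\qquad n=r^{60}.
\]
Choose nonzero real numbers $\theta_k$, $k\le r'$, with $|\theta_k^{-1}-1+\alpha_k/\rho|\le1/n$. By \eqref{lac} we can take $\theta_k=1$ for $k\le r$ when $E$ is large. With $x_k=x(p_k)$, define
\[
A=\diag(\lambda_\xi)_{\lambda_\xi\in I_n},\qquad H_0=A+\sum_{r<k\le r'}\theta_kx_kx_k^*,\qquad H_r=H_0+\sum_{k\le r}x_kx_k^* .
\]

\emph{Step 1: the hypotheses of Theorem \ref{matrix}.}
Let $N(u)$ be the counting function of the $\lambda_\xi$, normalized by $N(0)=0$. Summing the difference of the estimates \eqref{count} at $u+\ii$ and at $\ii$ gives
\[
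N(u)=\frac1\pi\Im\int_\ii^{u+\ii}S(\zeta)\,d\zeta+O(|S(\ii)|+|S(u+\ii)|).
\]
Move the horizontal part of the path to height $1+|u|$. Lemma \ref{arith}(1) gives $\E|N(u)-u|\lesssim1+\sqrt{|u|}$ on $I_n$. Hence
\[
Z:=\int_{I_n}\frac{|N(u)-u|}{(1+|u|)^{7/4}}\,du+n^{-3/4}\sum_{u\in\partial I_n}|N(u)-u|=O_\PP(1).
\]
Let $\bar m(\zeta)=\int_{I_n}du/(u-\zeta)$. Integration by parts gives, in any fixed sector $|\Re\zeta|\le C\Im\zeta$ and for $|\zeta|\ge1$,
\begin{equation}\label{mA}
|m_A(\zeta)-\bar m(\zeta)|\lesssim Z|\zeta|^{-1/4}.
\end{equation}
Now $\bar m$ is a fixed function of $\zeta/n$. It is continuous with positive imaginary part on the closed sector, equals $m_*$ at $0$, and vanishes at infinity. Also $|m_0-m_A|\le(r'-r)/\Im\zeta$. So (A1) and (A2) hold on the event $Z\le r^{1/8}$, whose probability tends to one. By Lemma \ref{arith}(2), Theorem \ref{matrix} applies to $H_r$, conditionally on $\Lambda$, $\vartheta$ and $(p_k)_{k>r}$. We take for $y$ the vector $x(p)$ at a further uniform point.

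\emph{Step 2: removing the distant modes.}
Let $\cR_k=(\rho(\cH_k-E)-\ii)^{-1}$, and define $\cR_\infty$ in the same way from $\cH$. Let $\Pi$ be the projection on the modes with $\lambda_\xi\in I_n$. Let $U_\pm$ have columns $(\ee^{-\ii\xi\cdot p_k}/(\lambda_\xi\mp\ii))_{\xi\in\Xi}$, $k\le r'$. By \eqref{krein} and the Woodbury formula,
\[
\cR_{r'}=\cR_0-U_+\cK^{-1}U_-^*,\qquad (H_r-\ii)^{-1}\oplus0=\Pi\cR_0-\Pi U_+\tilde\cK^{-1}U_-^*\Pi,
\]
where $\cK=\rho^{-1}\cK_{E+\ii/\rho}$ and $\tilde\cK_{jk}=\theta_k^{-1}\delta_{jk}+x_j^*(A-\ii)^{-1}x_k$. We have
\[
\omega:=\sum_{\lambda_\xi\notin I_n}\lambda_\xi^{-2}\lesssim\frac{\Im S(\ii n)}n=O_\PP(1/n).
\]
Therefore $\|(1-\Pi)U_\pm\|^2=O_\PP(r/n)$, while $\|U_\pm\|^2\le r'\Im S(\ii)=O_\PP(r)$. Each off-diagonal entry of $\cK-\tilde\cK$ has second moment at most $\omega$ with respect to the positions. For the diagonal entries, \eqref{mA} and Lemma \ref{arith}(1) give
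\[
S(\ii)-m_A(\ii)=S(\ii\sqrt n)-m_A(\ii\sqrt n)+O(\omega\sqrt n)=1+O_\PP(n^{-1/8}).
\]
Thus $\|\cK-\tilde\cK\|=O_\PP(n^{-1/8})$.

To bound the inverses, restrict the vectors $x_k$ to the modes with $|\lambda_\xi|\le r^3$. Their Gram matrix is $2r^3I+O_\PP(r^{5/2})$ in norm, by the counting estimate and a second moment bound for the off-diagonal entries. Both $\Im\cK$ and $\Im\tilde\cK$ dominate this matrix divided by $1+r^6$. So both inverses are $O_\PP(r^3)$, and
\[
\|\cR_{r'}-(H_r-\ii)^{-1}\oplus0\|=O_\PP(r^7n^{-1/8})\longrightarrow0 .
\]

\emph{Step 3: removing the weak scatterers.}
Let $\mathsf M_k$ be the sum of $S(\ii)$ and the value at $(p_{k+1},p_{k+1})$ of the kernel of the finite rank operator $\cR_k-\cR_0$. Schur's complement formula in \eqref{krein} and the resolvent identity give
\[
\|\cR_{k+1}-\cR_k\|=\frac{\Im\mathsf M_k}{|\mathsf M_k-\alpha_{k+1}/\rho|}.
\]
The mean of $|\mathsf M_k-S(\ii)|$ over $p_{k+1}$ is at most the trace norm of $\cR_k-\cR_0$, hence at most $2k$. So, with probability tending to one, $|\mathsf M_k|\le k^3$ for all $k\ge r'$. Since $\alpha_{k+1}/\rho\ge q^{k-N_E}$, the sum of these norms over $k\ge r'$ tends to zero. Together with Step 2 and the Stone--Weierstrass theorem, this gives
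\begin{equation}\label{transfer}
\|f(\rho(\cH-E))-f(H_r)\oplus0\|\longrightarrow0\quad\text{in probability, for } f\in C_c(\R).
\end{equation}

\emph{Step 4: conclusion.}
By \eqref{transfer}, with probability tending to one, the number of eigenvalues of either operator in a given compact interval is at most the number of eigenvalues of the other in a given neighborhood of it. Since $\Sine_\beta$ has no fixed atoms, and $\ell_j-\ell=\rho(E_j-E)+o(1)$ on bounded sets, (1) follows from Theorem \ref{matrix}(1).

For (3), take $f=1$ on $[-2R,2R]$, with support in $[-3R,3R]$. By \eqref{transfer}, the eigenfunctions in question are uniformly within $o_\PP(1)$, in $L^2$, of unit vectors $u$ in the range of $\mathbf 1_{[-3R,3R]}(H_r)$. The modulus of the function $u$ at the point $p$ is $|y^*u|$. So Theorem \ref{matrix}(2) applies.

For (2), fix $s>0$. Let $Y(\cP)$ be the number of points of $\cP$ in $(0,1]$ that are followed by a gap larger than $s$. This function is bounded and almost surely continuous under $\Sine_\beta$, with mean $c=\nu_\beta((s,\infty))$. Let $Y_L$ be its average over translations in $[0,L]$. By (1),
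\begin{equation}\label{ergodic}
\limsup_{X\to\infty}\E\Big|\frac1X\int_0^XY(\cP_\ell)\,d\ell-c\Big|\le\limsup_{\ell\to\infty}\E|Y_L(\cP_\ell)-c|=\E|Y_L(\Sine_\beta)-c| .
\end{equation}
The right side tends to $0$ as $L\to\infty$, by the ergodic theorem. Up to $O(1)$, the integral counts the gaps larger than $s$ that start below $X$. Since $\ell_N/N\to1$ by Lemma \ref{exist}, (2) follows.
\end{proof}

\begin{remark}
The unperturbed spectrum enters only through Lemma \ref{arith}. We do not need to know whether its local statistics are Poissonian, or whether they converge.
\end{remark}

\section{Local statistics for spiked matrices}\label{s5}

This section proves Theorem \ref{matrix}. We write $G_t$ for the resolvent of $H_t$, and $\E_t$, $\PP_t$ for conditioning on $x_1,\dots,x_t$. At step $t$ we put $x=x_{t+1}$ and $M=x^*G_tx$. Constants may depend on $K$, and we assume $K\ge2$.

\subsection{A local law}

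\begin{lemma}\label{step}
Suppose that $L=\Im\zeta\ge1$ and that $m_t(\zeta)$ lies in a fixed compact subset of $\C_+$. Then $e_t:=m_{t+1}-m_t+v(m_t)m_t'$ satisfies, at $\zeta$,
\[
|e_t|\lesssim L^{-1},\qquad|\E_te_t|\lesssim L^{-2},\qquad\E_t|e_t|^2\lesssim L^{-3}.
\]
\end{lemma}

\begin{proof}
By \eqref{rankone}, $e_t=v(m_t)m_t'-v(M)M'$, which gives the first bound. The function $\chi=M-m_t$ is centered. By \eqref{regular}, $\E_t|\chi|^2\lesssim L^{-1}$ and $\E_t|\chi'|^2\lesssim L^{-3}$. We claim that
\[
e_t=-v(m_t)\chi'+v(m_t)^2m_t'\chi+O(|\chi\chi'|+|\chi|^2/L),\qquad|e_t|\lesssim|\chi'|+|\chi|/L .
\]
If $|\chi|\le\frac12\Im m_t$, this is Taylor's formula. Otherwise $|\chi|\gtrsim1$, and it follows from the first bound. Taking expectations completes the proof.
\end{proof}

The next statement does not use (A1) or (A2).

\begin{proposition}\label{local}
For $0<\varepsilon\le1/4$ and $d>0$ there are $c_0,C>0$ with the following property. Let $\eta=\Im z\ge1$ and $w=z+\ii t/\pi$. If $|m_0-m_*|\le\sigma\le c_0$ on $D(w,\frac12\Im w)$, then with probability at least $1-C\eta^{-d}$,
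\begin{equation}\label{LL}
\sup_{D(z,\eta/4)}|m_t-m_*|\le\sigma+C\eta^{-1+\varepsilon}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\eta$ is large. By the Schwarz--Pick lemma and a net of mesh one, it suffices to treat one point $z'\in D(z,\eta/4)$. For small $c_0$ and $\mu\in D(m_*,\sigma)$, the point $z'-tv(\mu)$ lies in $D(w,\frac13\Im w)$. Brouwer's theorem therefore gives $\mu\in D(m_*,\sigma)$ with $\mu=m_0(z'-tv(\mu))$. Put
\[
z_s=z'-(t-s)v(\mu),\quad\eta_s=\Im z_s,\quad a_s=m_s(z_s)-\mu,\quad b_s=m_s'(z_s).
\]
Then $a_0=0$, and $\eta_0|b_0|\lesssim\sigma$ by Cauchy's estimate.

When $|a_s|\le1$, Lemma \ref{step} applies on $D(z_s,\eta_s/2)$ by \eqref{SP}. Hence $e_s'(z_{s+1})$ obeys the bounds of that lemma with $L=\eta_s$, after multiplication by $\eta_s$. Taylor's formula gives
\begin{align*}
a_{s+1}-a_s&=e_s(z_{s+1})+O(|a_sb_s|+\eta_s^{-2}),\\
b_{s+1}-b_s&=e_s'(z_{s+1})+O(|a_s|\eta_s^{-2}+|b_s|^2+\eta_s^{-3}).
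\end{align*}
The numbers $\eta_s$ decrease linearly. By Freedman's inequality, outside an event of probability $O(\eta^{-d})$, we have for all $j\le t$
\[
\Big|\sum_{s<j}\mathbf 1_{|a_s|\le1}e_s(z_{s+1})\Big|+\eta_j\Big|\sum_{s<j}\mathbf 1_{|a_s|\le1}e_s'(z_{s+1})\Big|\le\eta_j^{-1+\varepsilon/3}.
\]
We deduce by induction that $|a_j|\le\eta_j^{-1+\varepsilon/2}$ and $|b_j|\le2|b_0|+\eta_j^{-2+\varepsilon}$. Indeed, under these bounds for $s<j$, the error terms in the two recursions sum respectively to
\[
O(\sigma\eta_0^{-1+\varepsilon/2}+\eta_j^{-1})\qquad\text{and}\qquad O(\sigma|b_0|+\eta_j^{-2+\varepsilon/2}).
\]
This closes the induction when $c_0$ is small and $\eta$ is large. Take $j=t$.
\end{proof}

The convergence in (A1) is locally uniform, by Montel's theorem. So, under (A1) and for each fixed $C'$, the estimate \eqref{LL} holds for $r/2\le t\le r$ and $|z|\le C'r$, with $\sigma=\sigma_r\to0$. We call this the \emph{local law}. For fixed $T$ it implies that $m_{r-T}$ is tight in the space of holomorphic self-maps of $\C_+$. In particular, the number of eigenvalues in a bounded interval is tight.

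\subsection{The weights become Gaussian}
We prove Theorem \ref{matrix}(2). The idea is to fix the difference between a moment tensor of $y$ and that of $g$, and to follow a norm of this tensor which concentrates on fewer and fewer eigenvectors.

In this subsection $\F^n$ is regarded as $\R^{\beta n}$, and $G_t$ is the complex symmetric resolvent of the real operator $H_t$. The functions $m_t$ and $M$ keep their meaning. Put $P=xx^T$ if $\beta=1$, and $P=xx^T+(Jx)(Jx)^T$ if $\beta=2$, where $J$ is the complex structure. Then $\E P=I$ and $G_{t+1}=G_t-v(M)G_tPG_t$.

Fix an integer $k\ge1$; constants may depend on it. Put $\gamma=1/(4k)$ and $\delta=\gamma/(4k)$. Let $T$ be large and fixed, and for $t_0:=r-T\le t\le r$ define
\[
\eta_t=\log T+\frac{r-t}\pi,\qquad F_t=\int_0^\infty\Im G_t(\ii\eta_t+\ii s)\,s^{\gamma-1}ds\asymp(|H_t|+\eta_t)^{\gamma-1}.
\]
For a symmetric tensor $a$ of order $j$ and $F>0$, let $|a|_F=\|(F^{1/2})^{\otimes j}a\|$. We denote by $a[B]$ the contraction of two indices of $a$ with a matrix $B$, and by $a[B_1,\dots,B_p]$ the iterated contraction. With $\hat B=F^{-1/2}BF^{-1/2}$ we have $|a[B]|_F\le\|\hat B\|_\HS|a|_F$.

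\smallskip
\emph{Step 1: good events.}
Let $\cA_t$ be the event that $|m_t|\le C_1$ and $|1+m_t|\ge2c_1$ on $\cC(\eta_t/4)$, and that $|m_t-m_*|\le\eta_t^{-1/2}$ on the part of this cone below height $\eta_t^2$. For suitable constants $C_1$ and $c_1\le1$,
\[
\limsup_r\PP(\cA_t^c)\lesssim\eta_t^{-2}.
\]
Above height $C'r$, with $C'$ large, this follows from (A2) and $|m_t-m_0|\le r/\Im\zeta$. Below it, apply the local law to a bounded number of discs at each dyadic height.

Let $\cB_t$ be the event that $|M-m_t|\le c_1$ on $\cC(\eta_t^{1+\delta})$. On $\cA_t$, the variance of $M$ at height $L$ is $O(1/L)$. Subharmonicity and a dyadic sum give $\PP_t(\cB_t^c)\lesssim\eta_t^{-1-\delta}$. On $\cA_t\cap\cB_t$ we have $|M(\ii\eta_t^{1+\delta})-m_*|\le2$, so \eqref{SP} gives
\begin{equation}\label{Mbound}
|M|+|v(M)|\lesssim\eta_t^{\delta}\quad\text{on }\cC(\eta_t/4).
\end{equation}
In particular the spectral measure of $x$ gives mass $O(\eta_t^\delta L)$ to $[-L,L]$ for $L\ge\eta_t$. Put $\Omega_t=\bigcap_{t_0\le s\le t}\cA_s\cap\bigcap_{t_0\le s<t}\cB_s$. Then $\limsup_r\PP(\Omega_r^c)\lesssim(\log T)^{-\delta}$.

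\smallskip
\emph{Step 2: increments of the resolvent.}
Work on $\cA_t$ and write $\eta=\eta_t$, $F=F_t$. For $\zeta'\in\cC(\eta_{t+1}/2)$, put $\zeta=\zeta'+\ii/\pi$, $L=\Im\zeta$, $G=G_t(\zeta')$ and $c=v(M(\zeta'))$. Summation over dyadic spectral intervals gives
\[
\|F^{-1/2}G\|^2\lesssim L^{-1-\gamma},\qquad\|F^{-1}G^2\|_\HS\lesssim L^{-1/2-\gamma},\qquad\mathbf 1_{\cB_t}\|F^{-1/2}Gx\|^2\lesssim\eta^\delta L^{-\gamma}.
\]
The increment $\mathsf D=G_{t+1}(\zeta')-G_t(\zeta)$ can be written in two ways:
\begin{equation}\label{incr}
\mathsf D=v_*GG_t(\zeta)-cGPG=(v_*-c)G^2-cG(P-I)G-v_*^2G^2G_t(\zeta).
\end{equation}
Let $\epsilon_L=\eta^{-1/2}$ if $L\le\eta^2$, and $\epsilon_L=1$ otherwise, so that $\epsilon_LL^{-1/2}\lesssim1/\eta$. Since $v_*-c=v_*c(M-m_*)$, we have $\E_t|\mathbf 1_{\cB_t}c-v_*|^2\lesssim\eta^{2\delta}\epsilon_L^2$. We obtain, for any tensor $a$ known at time $t$,
\begin{gather}
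\mathbf 1_{\cB_t}\|\hat{\mathsf D}\|_\HS\lesssim1,\qquad\E_t\mathbf 1_{\cB_t}|a[\mathsf D]|_F^2\lesssim\eta^{2\delta-2-2\gamma}|a|_F^2,\label{loop}\\
\|\E_t\mathbf 1_{\cB_t}\hat{\mathsf D}\|\lesssim\eta^\delta\epsilon_LL^{-1-\gamma}.\label{drift}
\end{gather}
The first bound uses the first form in \eqref{incr}, and the others use the second. In \eqref{loop}, the term with $P-I$ is bounded by applying \eqref{regular} to each entry of the contracted tensor. In \eqref{drift} we use the dual form of \eqref{regular}: $\|\E[f(P-I)]\|_\HS^2\lesssim\E|f-v_*|^2$ for a scalar random variable $f$.

\smallskip
\emph{Step 3: increments of the norm.}
Let $\Delta=F_{t+1}-F_t$. Integrating \eqref{drift} against $s^{\gamma-1}ds$, with $L=\eta+s$, gives
\begin{equation}\label{drift2}
\|\E_t\mathbf 1_{\cB_t}\hat\Delta\|\lesssim\eta^{\delta-3/2}.
\end{equation}
Write $G_{(s)}=G_t(\ii\eta_{t+1}+\ii s)$ and define the positive semidefinite matrices
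\[
\mathsf N=\int_0^\infty\Re(G_{(s)}P\overline{G_{(s)}})\,s^{\gamma-1}ds,\qquad\mathsf R=\eta^{-1}I+\hat{\mathsf N}.
\]
We have $\E_t\hat{\mathsf N}\lesssim\eta^{-1}I$. On $\cB_t$,
\begin{equation}\label{major}
\pm\hat\Delta\le C\eta^\delta\mathsf R,\qquad\|\mathsf R\|\lesssim\eta^\delta .
\end{equation}
The first inequality follows from \eqref{Mbound} and the first form in \eqref{incr}. For the second, let $\Pi_j$ be the spectral projection on $L_j\le|H_t|+\eta<2L_j$, where $L_j=2^j\eta$. For $i\le j$,
\[
\|\Pi_i\hat{\mathsf N}\Pi_j\|\lesssim\eta^\delta(L_iL_j)^{1-\gamma/2}\int_0^\infty\frac{s^{\gamma-1}ds}{(L_i+s)(L_j+s)}\lesssim\eta^\delta(L_i/L_j)^{\gamma/2},
\]
and Schur's test applies.

\smallskip
\emph{Step 4: propagation.}
Let $h$ be a real symmetric tensor of order $k$, known at time $t_0$. Define
\[
\cN_t^2=\sup\ \E\,\mathbf 1_{\Omega_t}\big|h[G_t(\zeta_1),\dots,G_t(\zeta_p)]\big|_{F_t}^2,
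\]
where the supremum is over $0\le p\le k/2$ and over deterministic points $\zeta_j$ in $\cC(\eta_t/2)$ or in its complex conjugate. We claim that
\begin{equation}\label{propag}
\cN_{t+1}\le(1+C\eta_t^{-1-\gamma/2})\,\cN_t .
\end{equation}
Take admissible points $\zeta_j'$ at time $t+1$. Moving them by $1/\pi$ away from the real axis gives admissible points $\zeta_j$ at time $t$. Write
\[
a=h[G_t(\zeta_1),\dots,G_t(\zeta_p)],\qquad a+b=h[G_{t+1}(\zeta'_1),\dots,G_{t+1}(\zeta'_p)].
\]
Each term in the expansion of $b$ contains at least one increment $\mathsf D$. Apply the second bound of \eqref{loop} to one increment and the first bound to the others. Since $F_{t+1}\lesssim\eta^{2\delta}F$ on $\cB_t$, we get
\begin{equation}\label{bterm}
\big(\E\,\mathbf 1_{\Omega_{t+1}}|b|^2_{F_{t+1}}\big)^{1/2}\lesssim\eta^{(k+1)\delta-1-\gamma}\cN_t .
\end{equation}

Next expand $|a|^2_{F+\Delta}$ in powers of $\Delta$. Let $\hat a$ be $a$ with $F^{1/2}$ applied to each index. The linear terms are controlled by \eqref{drift2}. Terms of higher degree occur only if $k-2p\ge2$. By \eqref{major}, on $\cB_t$ they are bounded by $C\eta^{2k\delta}\langle\hat a,(\mathsf R\otimes\mathsf R\otimes I)\hat a\rangle$. This is nonnegative, so we may drop the indicator of $\cB_t$. The conditional mean of the inner product is at most $C\eta^{-2}|a|_F^2$ plus a bounded number of integrals
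\[
\iint\E_t\big|a[G_t(w)\,x'x''^{T}\,G_t(w')]\big|_F^2\,(ss')^{\gamma-1}ds\,ds',
\]
where $w=\pm\ii(\eta_{t+1}+s)$, $w'=\pm\ii(\eta_{t+1}+s')$, and each of $x',x''$ is $x$ or $Jx$.

Split $x'x''^T$ into its mean and its centered part. By \eqref{regular}, the centered part contributes $O(|ww'|^{-1-\gamma}|a|_F^2)$ to the expectation. The mean is a multiple of $I$ or of $J$. The matrix $G_t(w)JG_t(w')$ is antisymmetric, so it contributes nothing. Finally,
\[
a[G_t(w)G_t(w')]=\frac{a[G_t(w)]-a[G_t(w')]}{w-w'}.
\]
This is a divided difference of a holomorphic function whose $L^2(\Omega_t)$ norm is at most $\cN_t$ on the two cones. By Cauchy's estimate when $w$ is close to $w'$, and directly otherwise, its squared norm is $O(\cN_t^2/|ww'|)$. Integrating in $s,s'$ gives
\[
\E\,\mathbf 1_{\Omega_{t+1}}|a|^2_{F_{t+1}}\le\big(1+C\eta^{\delta-3/2}+C\eta^{2k\delta+2\gamma-2}\big)\cN_t^2 .
\]
With \eqref{bterm} and our choice of $\gamma$ and $\delta$, this proves \eqref{propag}. Hence $\cN_r\lesssim\cN_{t_0}$.

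\smallskip
\emph{Step 5: the initial tensor.}
Let $\tilde y=y$ if $|y^TG_{t_0}y-m_{t_0}|\le1$ on $\cC(\eta_{t_0}/4)$, and $\tilde y=0$ otherwise. Define $\tilde g$ likewise. As in Step 1, on $\cA_{t_0}$ each truncation has conditional probability $O(1/T)$. Take
\[
h=\E_{t_0}\tilde y^{\otimes k}-\E_{t_0}\tilde g^{\otimes k}.
\]
If $2p=k$, the contractions of both terms equal $\prod_jm_{t_0}(\zeta_j)+O(T^{-1/2})$.

If $2p<k$, we bound the two terms separately. Let $\tilde y'$ be a conditionally independent copy of $\tilde y$, and let $F=F_{t_0}$. The squared norm of the first contraction is at most $C\E_{t_0}|\tilde y^TF\tilde y'|^{k-2p}$. The variable $\tilde y^TF\Pi_j\tilde y'$ is bounded by $CL_j^\gamma$, and by isotropy its second moment is $O(L_j^{2\gamma-1})$. Its $L^{2k}$ norm is therefore $O(L_j^{\gamma-1/(2k)})=O(L_j^{-\gamma})$. We sum over $j$, with $L_0\asymp T$, and argue in the same way for $\tilde g$. This gives $\cN_{t_0}\lesssim T^{-\gamma/2}$.

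For $\log T\ge R$ and unit vectors $u_1,\dots,u_k$ in the range of $\mathbf 1_{[-R,R]}(H_r)$,
\[
|h(u_1,\dots,u_k)|\lesssim(\log T)^{k/2}|h|_{F_r},\qquad\E\,\mathbf 1_{\Omega_r}|h|^2_{F_r}\lesssim T^{-\gamma}.
\]
The corresponding moments of $\tilde g$ and $g$ differ by $O(T^{-1/2})$. Thus, as $r\to\infty$ and then $T\to\infty$, all conditional moments of the projection of $\tilde y$ approach the Gaussian moments in probability. The truncation does not depend on $k$, and the dimension of the range is tight. The method of moments proves Theorem \ref{matrix}(2). \qed

\subsection{Reduction to Gaussian spikes}
Fix $\zeta_1,\dots,\zeta_p\in\C_+$ and $\phi\in C_c^\infty(\C_+^p)$. Put
\[
\Phi(m)=\phi(m(\zeta_1),\dots,m(\zeta_p)),\qquad\Psi_T(m_H)=\E\,\Phi\big(m_{H+g_1g_1^*+\dots+g_Tg_T^*}\big),
\]
where the $g_k$ are independent standard Gaussian vectors.

\begin{lemma}\label{cont}
Fix $T$. Consider a sequence of deterministic matrices $H$ such that $m_H\to m$ locally uniformly on $\C_+$, where $m(2^j\ii)\to m_*$ as $j\to\infty$. Let $y_1,\dots,y_T$ be independent $K$-regular vectors whose projections by $\mathbf 1_{[-R,R]}(H)$ are asymptotically standard Gaussian for each $R$. Then $\E\Phi(m_{H+\sum y_ky_k^*})$ converges to a number $\Psi_T(m)$ which does not depend on the sequence.
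\end{lemma}

\begin{proof}
The eigenvalues of $H$ converge vaguely to the poles of $m$, of which there are infinitely many. Let $u_i$ be the eigenvectors of $H$ and $Y_i=(y_k^*u_i)_{k\le T}$. The matricial spectral measure of $(H;y_1,\dots,y_T)$ has Stieltjes transform
\[
\cG(\zeta)=m_H(\zeta)I+\sum_i\frac{Y_iY_i^*-I}{\lambda_i-\zeta},\qquad\text{and}\qquad m_{H+\sum y_ky_k^*}=m_H-\tr\big((I+\cG)^{-1}\cG'\big).
\]
For fixed $\zeta$ and large $R$, the part of the sum with $|\lambda_i|>R$, and its derivative, have second moment $O(\Im m_H(\ii R)/R)$. This uses \eqref{regular} on the diagonal and independence off it. So $(\cG(\zeta_j),\cG'(\zeta_j))_j$ converges in law to the same expression built from $m$ and independent Gaussian $Y_i$. In the limit $\Im\cG>0$ almost surely, so the formula for the new transform is continuous there.
\end{proof}

By the local law and the Borel--Cantelli lemma, every limit in law $m$ of $m_{r-T}$ satisfies $m(2^j\ii)\to m_*$ almost surely. Theorem \ref{matrix}(2) applies with $r-T$ in place of $r$, and with any of the last $T$ spikes as $y$. Lemma \ref{cont}, with Skorokhod's representation along subsequences, gives the following conclusion: \emph{replacing any fixed number of final spikes by Gaussian vectors changes $\E\Phi(m_r)$ by $o(1)$.}

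\subsection{Gaussian spikes erase the initial spectrum}
Write $k_\eta(\lambda)=\eta/(\lambda^2+\eta^2)$.

\begin{proposition}\label{relax}
There is $\varepsilon\in(0,1/20)$ such that the following holds for large $T$, with $L=T^\varepsilon+T/\pi$. Let $\lambda^0,\lambda^1$ be nondecreasing finite sequences of the same length. Put $d=\lambda^1-\lambda^0$, $\lambda^s=\lambda^0+sd$ and $m^s=m_{\diag\lambda^s}$. Suppose that for every $s\in[0,1]$,
\begin{gather}
|m^s-m_*|\le T^{-3/4}\quad\text{on }D(\ii L,L/2)\cup\{\ii T\},\label{H1}\\
\sum_ik_L(\lambda_i^s)d_i^2\le T^{5\varepsilon},\qquad\Big|\sum_ik_L(\lambda^s_i)d_i\Big|\le T^{-1/2}.\label{H2}
\end{gather}
Then $|\Psi_T(m^1)-\Psi_T(m^0)|\le C_\Phi T^{-\varepsilon}$.
\end{proposition}

\begin{proof}
By continuity we may assume that both sequences are strictly increasing; constant factors in the hypotheses do not matter. Start from $\lambda(0)=\lambda^s$. Let $\lambda(t+1)$ be the ordered spectrum of $\diag\lambda(t)+xx^T$, where $x_i=\sqrt{w_i}$ and the $w_i$ are fresh independent copies of the squared modulus of a standard Gaussian variable. We use the same weights for all $s$. By invariance, this chain has the law of the spectrum under Gaussian spikes. The spectra stay simple. Put $d(t)=\partial_s\lambda(t)$.

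Fix $s$ and $t$. Unmarked quantities refer to time $t$, and the mark $+$ to time $t+1$. If $u_j^+$ are the new eigenvectors and $w_j^+=\langle x,u_j^+\rangle^2$, first order perturbation theory gives
\[
d_j^+=\sum_i\pi_{ji}d_i,\qquad\pi_{ji}=u_j^+(i)^2=\frac{w_j^+w_i}{(\lambda_j^+-\lambda_i)^2}.
\]
The matrix $(\pi_{ji})$ is doubly stochastic. Put $\eta_t=L-t/\pi$, $\eta=\eta_t$ and $k_i=k_\eta(\lambda_i)$, and define
\[
b_t=\frac{\sum k_id_i}{\sum k_i},\qquad V_t=\sum_ik_i(d_i-b_t)^2 .
\]
Let $\Omega_t$ now be the event that $|m_j-m_*|\le C\eta_j^{-3/4}$ on $D(\ii\eta_j,\eta_j/4)$ for all $j\le t$. By \eqref{H1} and Proposition \ref{local}, $\PP(\Omega_T^c)\lesssim T^{-9}$. We work on $\Omega_t$, where also $|m_t'(\ii\eta_{t+1})|\lesssim\eta^{-7/4}$.

\emph{Transport.} Evaluate $M$ at $z=\ii\eta_{t+1}$, and put $c=v(M)$ and $f_i=1/(\lambda_i-z)$. The variable $\Im M$ is a combination of the $w_i$ with coefficients $O(1/\eta)$ and sum at least one. Its Laplace transform at $u$ is therefore at most $(1+Cu/\eta)^{-\eta/C}$, and each fixed negative moment is bounded for large $\eta$. All fixed moments of $\sqrt\eta(M-m_*)$ are bounded. Hence $\E_t|c-v_*|^4\lesssim\eta^{-2}$. By \eqref{rankone},
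\begin{equation}\label{transport}
\tilde k_i:=\sum_j\pi_{ji}k_j^+=\Im(f_i-cw_if_i^2)=k_i+\Im\big((v_*-cw_i)f_i^2\big)+O(k_i/\eta^2).
\end{equation}
Here $|f_i|^2\asymp k_i/\eta$. Writing $v_*-cw_i=v_*(1-w_i)+(v_*-c)w_i$, we deduce
\begin{equation}\label{transport2}
\E_t\tilde k_i\le(1+C\eta^{-3/2})k_i,\qquad\E_t\Big|\sum_i(\tilde k_i-k_i)(d_i-b_t)\Big|\lesssim\eta^{-3/2}\sqrt{V_t}.
\end{equation}

\emph{Dissipation.} We have
\[
V_{t+1}\le\sum_jk_j^+(d_j^+-b_t)^2=\sum_i\tilde k_i(d_i-b_t)^2-\mathcal D,\qquad\mathcal D=\sum_jk_j^+\min_b\sum_i\pi_{ji}(d_i-b)^2 .
\]
The inequality $|\lambda_j^+-\lambda_i|\le2|\lambda_j^+-z||\lambda_i-z|/\Im z$ gives $\pi_{ji}\gtrsim w_j^+k_j^+w_ik_i$. Therefore
\[
\mathcal D\gtrsim\Big(\sum_jw_j^+(k_j^+)^2\Big)\frac{\sum_{i,l}w_iw_lk_ik_l(d_i-d_l)^2}{\sum_iw_ik_i}.
\]
The first factor is an integral against the new spectral measure. By $M^+=1-v(M)$,
\[
\sum_jw_j^+(k_j^+)^2=\frac12\Big(\frac{\Im M^+}{\Im z}-\Re(M^+)'\Big)\ge\frac{|c|^2}2\Big(\frac{\Im M}{\Im z}-|M'|\Big).
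\]
Let $\mathcal E$ be the event that $|M-m_*|\le1$ and $|M'|\le1/\Im z$. It has conditional probability $1-O(1/\eta)$. On it, the last expression is at least a constant times $1/\eta$, and $\sum w_ik_i\lesssim1$. Moreover $\E_t\mathbf 1_{\mathcal E}w_iw_l\ge1/2$. Thus $\E_t\mathcal D\gtrsim V_t/\eta$.

Together with \eqref{transport2} and \eqref{H2}, this gives $a\in(0,1/4)$, independent of $\varepsilon$, such that
\[
\E\,\mathbf 1_{\Omega_t}V_t\lesssim(\eta_t/T)^{2a}T^{5\varepsilon}.
\]
The sum in \eqref{transport2} equals $(b_{t+1}-b_t)\sum_jk_j^+$. Summing over $t$ and using \eqref{H2} gives $\E\mathbf 1_{\Omega_T}|b_T|\lesssim T^{3\varepsilon-a}$. So the quantity $X=(\sum_ik_{\eta_T}(\lambda_i(T))d_i(T)^2)^{1/2}$ satisfies $\E\mathbf 1_{\Omega_T}X\lesssim T^{3\varepsilon-a}$.

\emph{The exceptional event.} At the fixed point $\ii T$ we have $|m_t-m_0|\le1$, so $\Im m_t\ge2$ for all $t\le T$. The identity in \eqref{transport}, used at this point, shows that the mean of $\sum_ik_T(\lambda_i)d_i^2$ grows at most by the factor $1+C/T$ at each step. Since $k_{\eta_T}\le Tk_T$, we get $\E X^2\lesssim T^2$. By the Cauchy--Schwarz inequality the contribution of $\Omega_T^c$ to $\E X$ is negligible.

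Finally, $\partial_sm_T(\zeta)=-\sum_id_i(T)/(\lambda_i(T)-\zeta)^2$. On the support of $\phi$, the Cauchy--Schwarz inequality gives $|\partial_s\Phi(m_T)|\le C_\Phi\sqrt{\eta_T}\,X$. The mean of this bound is $O(T^{4\varepsilon-a})$. Take $\varepsilon=a/5$ and integrate over $s$.
\end{proof}

\subsection{The phase}
A translation of the initial spectrum is not erased by this coupling, which is the reason for the second condition in \eqref{H2}. We now show that the relevant translation is uniform modulo one. For a matrix $H$ define
\[
U_H(\zeta)=-\frac1\pi\sum_i\arg(\lambda_i-\zeta)-\frac1\pi\Im(m_*\zeta),\qquad\text{so that}\quad dU_H=\frac1\pi\Im\big((m_H-m_*)\,d\zeta\big).
\]
From now on $\varepsilon$ is given by Proposition \ref{relax}, the last $T^2$ spikes are Gaussian, and
\[
\eta_t=T^\varepsilon+(r-t)/\pi,\qquad\varphi_t=U_{H_t}(\ii\eta_t).
\]

\begin{lemma}\label{phase}
For every integer $j\ne0$, $\limsup_r|\E\,\ee^{2\pi\ii j\varphi_{r-T}}|\le C_jT^{-1/2}$.
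\end{lemma}

\begin{proof}
Let $r-T^2\le t<r-T$, $\eta=\eta_t$ and $z=\ii\eta_{t+1}$. For large $r$, outside an event of probability $O(\eta^{-2})$, the local law gives $|m_t-m_*|+\eta|m_t'|\lesssim\eta^{-3/4}$ near $z$. Put $\mu=m_t(z)$ and $\chi=v(\mu)(M(z)-\mu)$. Then $1+M(z)=(1+\mu)(1+\chi)$ and
\[
\varphi_{t+1}-\varphi_t=\frac1\pi\Im\int_{\ii\eta}^z(m_t-m_*)\,d\zeta-\frac1\pi\arg(1+M(z)).
\]
The integral is $v_*(\mu-m_*)+O(\eta^{-7/4})$, and $\arg(1+\mu)=\frac\pi2+\Im(v_*(\mu-m_*))+O(\eta^{-3/2})$. The linear terms cancel, so
\[
\ee^{2\pi\ii j(\varphi_{t+1}-\varphi_t)}=(-1)^j\Big(\frac{1+\bar\chi}{1+\chi}\Big)^j+O(\eta^{-3/2}).
\]
The weights are independent, with mean $1$ and variance $2/\beta$. Hence $\E_t\chi=0$, $\E_t|\chi|^3\lesssim\eta^{-3/2}$, and
\[
\E_t\chi^2=\frac2\beta v(\mu)^2m_t'(z)=O(\eta^{-7/4}),\qquad\E_t|\chi|^2=\frac2{\beta\pi\eta}+O(\eta^{-7/4}).
\]
Expand to second order in $\chi$; the coefficient of $|\chi|^2$ is $-j^2$. We obtain
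\[
|\E\,\ee^{2\pi\ii j\varphi_{t+1}}|\le\Big(1-\frac{2j^2}{\beta\pi\eta_t}\Big)|\E\,\ee^{2\pi\ii j\varphi_t}|+C_j\eta_t^{-3/2}.
\]
The product of the factors is $O(T^{-2j^2/\beta})$, and the errors sum to $O(T^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{matrix}(1)}
Let $\lambda^0$ be the ordered spectrum of $H_{r-T}$. Put $m^0=m_{r-T}$, $\varphi=\varphi_{r-T}$ and $L=\eta_{r-T}$, and fix $R\ge T^8$. The constants below do not depend on $T$ or $R$.

\emph{Step 1: comparison with an arithmetic progression.}
By the local law and a union bound, with probability $1-O(1/T)$ for large $r$,
\begin{equation}\label{rigid}
|m^0(\zeta)-m_*|\lesssim\frac{(T+|\zeta|)^\varepsilon}{\Im\zeta}\qquad\text{for }|\zeta|\le5R,\quad\Im\zeta\ge(T+|\zeta|)^\varepsilon .
\end{equation}
Work on this event. For $|u|\le2R$ put $X=T+|u|$, and integrate $dU_{H_{r-T}}$ along the path with vertices $\ii L$, $\ii X$, $u+\ii X$, $u+2\ii X^\varepsilon$. With \eqref{count}, this gives
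\begin{equation}\label{rigid2}
\big|\#\{i:\lambda^0_i\le u\}-u-\varphi\big|\lesssim(T+|u|)^{2\varepsilon}.
\end{equation}
If $|\lambda_i^0|\le R$, let $\lambda_i^1$ be the point of $[-R,R]$ nearest to $i-\frac12-\varphi$. Otherwise let $\lambda_i^1=\lambda_i^0$. This sequence is nondecreasing, and it agrees with $\mathbb Z+\frac12-\varphi$ on $[-R/2,R/2]$. In the notation of Proposition \ref{relax}, $|d_i|\lesssim(T+|\lambda_i^0|)^{2\varepsilon}$. Summation using \eqref{rigid2} gives, for all $s$,
\begin{equation}\label{interp}
|m^s(\zeta)-m_*|\lesssim|\zeta|^{2\varepsilon-1}\quad(\zeta\in\cC(L/2),\ |\zeta|\le R),\qquad\sum_ik_L(\lambda_i^s)d_i^2\lesssim T^{4\varepsilon}.
\end{equation}

Let $m_\varphi(\zeta)=-1+\pi\tan\pi(\zeta+\varphi)$. The poles of $m^1$ and $m_\varphi$ in $[-R/2,R/2]$ cancel, so $(m^1-m_\varphi)'=O(1/R)$ on $D(0,\sqrt R)$. Using \eqref{interp} at $\ii\sqrt R$, we get
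\begin{equation}\label{lattice}
|m^1-m_\varphi|\lesssim R^{-1/4}\quad\text{on }D(0,\sqrt R).
\end{equation}
Write $U^s=U_{\diag\lambda^s}$. The function $\varphi-\pi^{-1}\arg(1+\ee^{2\pi\ii(\zeta+\varphi)})$ has differential $\pi^{-1}\Im((m_\varphi-m_*)d\zeta)$, and has the same boundary values as $U^1$ on $[-R/2,R/2]$. By \eqref{lattice}, $U^1(\ii L)=\varphi+O(1/T)$, whereas $U^0(\ii L)=\varphi$. Moreover
\[
\partial_sU^s(\ii L)=-\frac1\pi\sum_ik_L(\lambda_i^s)d_i,\qquad|\partial_s^2U^s(\ii L)|\lesssim T^{4\varepsilon-1}.
\]
So the first derivative is $O(T^{4\varepsilon-1})$ for every $s$. The hypotheses of Proposition \ref{relax} hold, and $\Psi_T(m^0)=\Psi_T(m^1)+O(T^{-\varepsilon})$.

\emph{Step 2: the limit does not depend on the data.}
Put $\psi_T(\varphi)=\Psi_T(m_\varphi)$, a function of period one. By \eqref{lattice}, Lemma \ref{cont} and compactness of $\R/\mathbb Z$, the difference $\Psi_T(m^1)-\psi_T(\varphi)$ tends to $0$ as $R\to\infty$, uniformly on the event \eqref{rigid}. A translation of the spectrum by $u$ changes $\Phi$ by $O(|u|)$, by the Schwarz--Pick lemma. Hence $\psi_T$ is bounded and Lipschitz uniformly in $T$. Fej\'er approximation and Lemma \ref{phase} now give
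\[
\lim_{T\to\infty}\limsup_r\Big|\E\Phi(m_r)-\int_0^1\psi_T\Big|=0 .
\]
This holds for the original spikes too, by the conclusion following Lemma \ref{cont}. The integrals depend only on $\beta$, $\Phi$ and $T$. Since $m_r$ is tight, it converges in law, and the limit is the same for all sequences satisfying the hypotheses. So is the limit of the eigenvalue configuration, which is a continuous function of $m_r$.

\emph{Step 3: identification.}
In Section \ref{quoted}(c), take $\tau=\pi^2/(1+\pi^2)$ and $u=1-\tau$. Then $m_\tau(u)=m_*$. Let $r=\lfloor\sqrt n\rfloor$ and $H_0=\sum_{k\le N-r}g_kg_k^*-nu$, and use the remaining $r$ Gaussian vectors as spikes. The quoted local Marchenko--Pastur law gives (A1) and (A2) in probability. So Step 2 applies conditionally on $H_0$, along a subsequence. Here $H_r=n(W-u)$, whose eigenvalues converge to $\Sine_\beta$. This identifies the limit. \qed

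\section{Finitely many scatterers}\label{s6}

Condition \eqref{lac} makes the number of effective scatterers grow with the energy. For a fixed number of scatterers no condition on the strengths is needed; for instance, they may all be equal. Define $\ell_j^{(r)}$ and $\cP_\ell^{(r)}$ from the operator $\cH_r$.

\begin{theorem}\label{finite}
Let $(\alpha_k)$ be any real sequence. In each of the models {\rm(O)} and {\rm(U)}, for every bounded continuous function $Y$ on configurations,
\[
\lim_{r\to\infty}\limsup_{\ell\to\infty}\big|\E Y(\cP^{(r)}_\ell)-\E Y(\Sine_\beta)\big|=0 .
\]
Moreover,
\[
\lim_{r\to\infty}\limsup_{N\to\infty}\E\operatorname{dist}\Big(\frac1N\sum_{j\le N}\delta_{\ell^{(r)}_{j+1}-\ell^{(r)}_j},\ \nu_\beta\Big)=0 .
\]
\end{theorem}

\begin{proof}
If the first assertion fails, it fails along a sequence $r\to\infty$ with energies $E$ as large as we wish. We may then assume $r\le\log E$ and $|\alpha_k|/\rho\le r^{-60}$ for $k\le r$. Steps 1 and 2 of the proof of Theorem \ref{main} apply with $r'=r$, and Step 3 is not needed. So the configurations converge to $\Sine_\beta$ along this sequence, a contradiction. The second assertion follows as in \eqref{ergodic}, letting $X$, $r$ and $L$ tend to infinity in this order. Weyl's law for $\cH_r$ follows from interlacing.
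\end{proof}

\section{Appendix}

\subsection{Construction of the operator}

\begin{lemma}\label{exist}
Under \eqref{lac}, almost surely, $\cH_N$ converges in the norm resolvent sense to a self-adjoint operator $\cH$ which is bounded below and has compact resolvent. Moreover $\ell_j/j\to1$.
\end{lemma}

\begin{proof}
Take $z=-s^2$ with $s$ large, so that $g_z^{\reg}<0$. The modulus of $g_z$ is bounded by the Green function with zero flux. The latter is square integrable and decreases to $0$, away from the origin, as $s\to\infty$. Hence
\[
\sum_{j\ne k}\frac{|g_z(p_j-p_k)|^2}{\alpha_j\alpha_k}
\]
is almost surely finite and tends to $0$ as $s\to\infty$. For a large random $s$, the infinite matrix $Q_{jk}=-(\alpha_j\alpha_k)^{-1/2}(\cK_z)_{jk}$ is therefore bounded and at least $1/2$.

Let $B$ be the Hilbert--Schmidt operator with columns $\alpha_k^{-1/2}g_z(\cdot-p_k)$. The inverses of the finite sections of $Q$ converge strongly to $Q^{-1}$. By \eqref{krein}, $(\cH_N+s^2)^{-1}$ converges in norm to $(-\Delta+s^2)^{-1}+BQ^{-1}B^*$. This operator is compact, positive and injective, so it defines $\cH$.

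The second term is positive and at most $2BB^*$, which is within $O(q^{-k})$ of an operator of rank $k$. The $j$-th eigenvalue of the first term is of order $j^{-2/3}$. The min-max principle, with $k=\lfloor\sqrt j\rfloor$, transfers Weyl's law from $-\Delta$ to $\cH$.
\end{proof}

\subsection{Lattice points in a thin shell}

\begin{proof}[Proof of Lemma \ref{arith}]
(1) Let $z=E+\zeta/\rho$. Then $\Im\sqrt z\asymp\Im\zeta/\kappa^2$ and $\ii\sqrt z/(4\pi\rho)=\ii\pi+O(\kappa^{-2})$. It suffices to show that
\[
\E\Big|g_z^{\reg}-\frac{\ii\sqrt z}{4\pi}\Big|^2\lesssim1+\frac1{\Im\sqrt z}.
\]
In model (U), Parseval's identity in $\vartheta$ and \eqref{green} bound the left side by a constant times $\sum_{b\ne0}|b|^{-2}\ee^{-2|b|\Im\sqrt z}$, which gives the claim. In model (O), write
\[
g_z^{\reg}-g_{-1}^{\reg}=\sum_{\xi\in\Xi}f(\xi),\qquad f(\xi)=\frac1{|\xi|^2-z}-\frac1{|\xi|^2+1}.
\]
Both $g_{-1}^{\reg}$ and $f(0)$ are bounded. Also $(2\pi)^{-3}\int f=(\ii\sqrt z+1)/(4\pi)$ and $\int|f|^2\lesssim1+1/\Im\sqrt z$. Apply Section \ref{quoted}(b) to $\Lambda^*$.

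(2) Let $\Xi_n=\{\xi:\lambda_\xi\in I_n\}$. Call a \emph{parallelogram} a family $\xi,\ \xi+d,\ \xi+d',\ \xi+d+d'$ in $\Xi_n$ with $d,d'\ne0$. In model (O) we require also that $s:=2\xi+d+d'$ is nonzero.

Suppose that there is no parallelogram. Then a nonzero vector has at most two representations as a difference of elements of $\Xi_n$. By orthogonality of the plane waves,
\[
\Var(x^*Bx)=\sum_{d\ne0}\Big|\sum_{\xi-\xi'=d}B_{\xi\xi'}\Big|^2\le2\|B\|_\HS^2,\qquad\E\,xx^*=I .
\]
In model (U) each vector has at most two ordered representations as a sum, so also $\E|x^TBx|^2\le2\|B\|^2_\HS$ for the complex bilinear form. This form is centered because of the uniform phase. Every real quadratic form on $\C^n$ is the sum of a Hermitian form and the real part of such a bilinear form. So \eqref{regular} holds in both models.

It remains to bound the expected number of parallelograms. Put $\delta=n/\kappa$, which is small. The vertices are $(s\pm d\pm d')/2$, so
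\begin{equation}\label{para}
|s\cdot d|+|s\cdot d'|+|d\cdot d'|\lesssim\delta,\qquad|s|^2+|d|^2+|d'|^2=4E+O(\delta).
\end{equation}

\emph{Model} (U). Averaging over $\vartheta$ replaces the sum over $\xi$ by an integral over $s\in\R^3$. Fix $d,d'\in2\pi\Lambda^*$, which are nearly orthogonal and of length $O(\kappa)$. We may assume $|d|\le|d'|$. The projection of $s$ on their plane has length $O(\delta)$ and lies in a set of area $O(\delta^2/(|d||d'|))$. The square of the normal component is $w+O(\delta)$, where $w=4E-|d|^2-|d'|^2$.

If $w\ge\kappa$, the normal component lies in a set of length $O(\delta\kappa^{-1/2})$. For given $d$, the vector $d'$ lies within $O(1)$ of a plane, so $\sum_{d'}|d'|^{-1}\lesssim\kappa$. Also $\sum_d|d|^{-1}\lesssim\kappa^2$. The contribution is $O(\delta^3\kappa^{5/2})$.

If $|w|<\kappa$, the length is $O(\sqrt\delta)$. Now $d'$ lies within $O(1)$ of a circle of radius comparable to $\kappa$, so $\sum_{d'}|d'|^{-1}\lesssim1$. The contribution is $O(\delta^{5/2}\kappa^2)$. The case $w\le-\kappa$ is impossible. The total is $O(n^3\kappa^{-1/2})=O(\kappa^{-1/5})$.

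\emph{Model} (O). For an upper bound, we may write the Gram matrix of a basis of $\Xi$ as $4\pi^2Q/(\det Q)^{1/3}$, where $Q$ has a bounded Lebesgue density on a compact set of positive definite matrices. Let $V$ be the integer matrix whose columns are the coordinates of $s,d,d'$, ordered by their lengths $l_1\ge l_2\ge l_3\ge1$. If \eqref{para} can hold, then $l_1\asymp\kappa$ and $|\det V|\asymp l_1l_2l_3$.

The matrix $Z=V^TQV$ has density $O(|\det V|^{-4})$. By \eqref{para} its three off-diagonal entries are $O(\delta)$, while $Z_{22}\lesssim l_2^2$ and $Z_{33}\lesssim l_3^2$. The last condition in \eqref{para} gives
\[
(\tr Z)^3-(E/\pi^2)^3\,\frac{\det Z}{(\det V)^2}=O(\delta\kappa^4).
\]
The left side is a monic cubic in $Z_{11}$, so $Z_{11}$ lies in a set of length $O((\delta\kappa^4)^{1/3})$. The expected number of parallelograms is therefore at most a constant times
\[
\sum_V\frac{\delta^3(\delta\kappa^4)^{1/3}}{\kappa^4\,l_2^2\,l_3^2}\lesssim\delta^{10/3}\kappa^{7/3}=n^{10/3}\kappa^{-1}=O(\kappa^{-1/5}).\qedhere
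\]
\end{proof}

\end{document}
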